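# Minimax active learning with binary responses and unknown mislabelling rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of a binary regression when the linear predictor is only approximately correct and the responses are mislabelled at unknown rates, which need not be small. The predictors are bounded and have a known distribution. The mislabelling probabilities are linear in finitely many parameters, and the model without error is regular and identifiable. The model error has root mean square at most $\tau/\sqrt n$. We determine the local minimax prediction loss, at interior parameter values, over all sequential sampling rules and all estimators. If $\tau\to\infty$ with $\tau=O(n^{1/6-\epsilon})$, the normalized loss is $\kappa^2\tau^2+V+o(1)$, where $\kappa$ is explicit and $V$ is the value of a convex program. A two-stage procedure attains this without knowing $\tau$. For fixed $\tau\ge1$ the formula is asymptotically correct to within $O(\tau^{-2})$. This extends the main theorem of López-Fidalgo and Wiens (2022), which assumes a vanishing mislabelling rate and optimizes over unbiased weighted likelihood estimates. In their setting we also maximize jointly over the two errors and remove the unbiasedness condition.

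*MSC:* primary 62F35; secondary 62K05, 62C20.

*Keywords:* Logistic regression; Mislabelling; Optimal subsampling; Partial identification; Probit regression; Sequential sampling.

## 1. Introduction and summary

Minimax design for approximately specified regressions goes back to Huber (1975) and is surveyed by Wiens (2015). Mislabelled binary responses were studied by Copas (1988) and Carroll and Pederson (1993). Hausman et al. (1998) showed that mislabelling rates can be estimated along with the regression, through the curvature of the link. The rates met in practice can be large (Meyer and Mittag, 2017).

When responses are expensive, one must also decide which of them to obtain. Wang et al. (2018) treated subsampling for logistic regression, and Nie et al. (2018) and Mahendran et al. (2025) allowed for model error. López-Fidalgo and Wiens (2022), henceforth LW, allowed for both model error and mislabelling, each of order $n^{-1/2}$; see also Wiens (2021). Their Theorem 1 gives the best sampling and estimation weights, called ROBL, under an unbiasedness condition. We go beyond that theorem in three ways.

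(i) We estimate the parameter that governs the *correct* labels. The target in LW is defined from the probabilities of the recorded labels, and so moves with the mislabelling rate. In their model, no positive likelihood weights remove the mislabelling bias for the former parameter.

(ii) The mislabelling rates may be fixed, asymmetric and dependent on the predictors, provided that they are linear in finitely many identifiable parameters. The population need not be finite, although the predictors must be bounded.

(iii) We impose no unbiasedness, and compare our procedure with every sequential sampling rule and every estimator.

The main difficulty is that a change in the mislabelling rate can be imitated exactly by a model error. This costs $\kappa^2\tau^2$, however one samples. Theorem 1 identifies the remaining cost, which is the part that the design can influence, exactly in the limit as $\tau$ grows. Theorem 2 returns to the neighbourhood used by LW. It gives the joint maximum that they left aside, and a threshold at which the asymptotically minimax design changes.

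Optimal linear estimation under bounded model error is due to Sacks and Ylvisaker (1978) and Donoho (1994). Armstrong and Kolesár (2021), Bonhomme and Weidner (2022) and Andrews et al. (2026) treat local misspecification with a given sampling scheme. Juditsky and Nemirovski (2018) prove near-optimality of linear estimates of vectors in Gaussian models. Their relative risk is a close fixed-design counterpart of the criterion in our Theorem 1(iii). Wiens (2025) and Hu and Wiens (2026) optimize the design for prescribed types of estimator, and Armstrong (2022) gives efficiency bounds for sequential designs. We know of no earlier determination of the minimax loss with sequential sampling, model error and unknown mislabelling together.

Our proofs use the duality of Elfving (1952), the van Trees argument (Gill and Levit, 1995), and Gaussian and cut-off priors in the manner of Pinsker (1980) and Bickel (1981). The additional step is to couple such a prior with a two-point distribution in the unidentified direction, so that it lies on the boundary of the neighbourhood.

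Section 2 gives the model and Section 3 two asymptotic lemmas. The theorems and the algorithm are in Section 4, an example in Section 5, and a discussion in Section 6. All proofs are in the Appendix.

## 2. Model and labelling robustness

The predictors $x\in\chi$ have a known distribution $q$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(q)$ norm. The regressors $f(x)\in\mathbb R^d$ are bounded, and are normalized by a linear change of parameter so that $E_q[ff']=I$. The distribution function $G$ is twice continuously differentiable, with density $g>0$, with $\dot g$ bounded, and with $G(0)=1/2$. The logistic and probit links qualify.

The correct label equals 1 with probability $G(f'(x)\theta+\psi(x))$, where the model error satisfies $E_q[f\psi]=0$. A 0 is recorded as 1 with probability $u_0'(x)\gamma$, and a 1 as 0 with probability $u_1'(x)\gamma$. Here $u_0,u_1$ are known and bounded, and $\gamma\in\mathbb R^r$ is unknown. The recorded response thus has success probability

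$$
P(x)=H(x,f'(x)\theta+\psi(x),\gamma),\qquad H(x,t,\gamma)=u_0'\gamma+(1-u_0'\gamma-u_1'\gamma)G(t). \tag{1}
$$

The model of Copas and LW has $r=1$ and $u_0=u_1=1$. The case $r=0$ is that of no mislabelling.

The parameter $\zeta=(\theta,\gamma)$ lies in a compact convex set $\mathcal Z$. On $\mathcal Z$ the two mislabelling probabilities are nonnegative, and their sum is bounded away from 1, uniformly in $x$. Evaluating at $t=f'(x)\theta$, define

$$
P_\zeta=H,\qquad \dot H=\partial_tH,\qquad \alpha=\frac{\dot H^2}{P_\zeta(1-P_\zeta)},\qquad h=-\frac{\partial_\gamma H}{\dot H}.
$$

In Copas's model at $\gamma=0$ these are the functions $\alpha$ and $h=(2G-1)/g$ of LW. We assume throughout:

**Assumption (A1)** For each $\zeta\in\mathcal Z$, the $d+r$ components of $(f,h)$ are linearly independent in $L_2(q)$.

**Assumption (A2)** The map $\zeta\mapsto P_\zeta\in L_2(q)$ is one-to-one on $\mathcal Z$.

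The confounding of the two errors is described by

$$
\begin{gathered}
B=E_q[fh'],\quad h_\perp=h-B'f,\quad S=E_q[h_\perp h_\perp'],\quad e=S^{-1/2}h_\perp,\\
J=BS^{-1/2},\quad K=JJ',\quad \kappa^2=ch_{\max}K,\quad a_0=f-Je,
\end{gathered}\tag{2}
$$

where $ch_{\max}$ is the largest eigenvalue. If $r=0$ then $K=0$ and $a_0=f$. The components of $(f,e)$ are orthonormal. For a vector function $v$ put

$$v_\perp=v-E_q[vf']f-E_q[ve']e .$$

(The symbol $h_\perp$ keeps its meaning in (2).) By compactness and (A1), all quantities in (2), and $\alpha^{\pm1}$, are bounded and Lipschitz in $\zeta$, uniformly in $x$.

A *procedure* chooses $X_1,\dots,X_n$ in turn, using past responses and auxiliary randomization as it wishes. Given the past and $X_i$, the response $Y_i$ is Bernoulli$(P(X_i))$. The procedure then reports an arbitrary estimate $\hat\theta$, with loss

$$
\text{MSPE}=nE\,E_q\big[\{f'(\hat\theta-\theta)\}^2\big]=nE|\hat\theta-\theta|^2 .
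$$

We bound the model error by $\|\psi\|\le\tau/\sqrt n$, where $\tau=\tau_n$ always satisfies

$$
1\le\tau=O(n^{1/6-\epsilon})\quad\text{for some }\epsilon>0. \tag{3}
$$

Put $\delta_n=\tau\log n/\sqrt n$. The local minimax loss at $\zeta_*$ is

$$
R_n(\tau)=\inf_{\text{procedures}}\ \sup_{\mathcal N_n}\text{MSPE},\qquad
\mathcal N_n=\{(\zeta,\psi):\zeta\in\mathcal Z,\ |\zeta-\zeta_*|\le\delta_n,\ \|\psi\|\le\tau/\sqrt n\}.
$$

The letter $C$ denotes constants that do not depend on $n$.

## 3. Asymptotic theory

Call a square integrable $a:\chi\to\mathbb R^d$ an *instrument* if $E_q[af']=I$. Its cost and sampling weights are

$$
c(a)=E_q\left[\frac{|a|}{\sqrt\alpha}\right],\qquad \pi(x)=\frac{|a(x)|}{c(a)\sqrt{\alpha(x)}}. \tag{4}
$$

First draw $n_0=\lceil n/\log n\rceil$ points from $q$. Let the pilot estimate $\tilde\zeta$ minimize

$$
\|P_\xi\|^2-\frac2{n_0}\sum_{i\le n_0}Y_iP_\xi(X_i) \tag{5}
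$$

over $\xi$ in an $n^{-1/2}$-net of $\mathcal Z$ having $O(n^{(d+r)/2})$ points. A tilde denotes evaluation at $\tilde\zeta$. Next choose an instrument $a$, depending on $\tilde\zeta$, and draw the remaining points independently from $\tilde\pi\,dq$. Set

$$
\hat\theta=\tilde\theta+\frac1{n-n_0}\sum_{i>n_0}\frac{a(X_i)\{Y_i-\tilde P(X_i)\}}{\tilde\pi(X_i)\,\tilde{\dot H}(X_i)}. \tag{6}
$$

With $a=f$ and $\tilde\gamma=0$, this is one scoring step for the ROBL equation of LW. We call it *one-step ROBL*.

**Lemma 1.** *The following hold uniformly over $\zeta\in\mathcal Z$ and $\|\psi\|\le\tau/\sqrt n$.*

*(i) The pilot (5) satisfies $E|\tilde\zeta-\zeta|^4\le C\delta_n^4$.*

*(ii) Let $\tilde\zeta\in\mathcal Z$ be any finitely valued pilot, computed from the first $n_0$ observations, that satisfies this bound. Suppose that $\|a\|\le C$, $\sup|a|\le C\log n$ and $|E_q[a\tilde h'](\gamma-\tilde\gamma)|\le C\tau/\sqrt n$. Then*

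$$
\text{MSPE}=E\Big[\tilde c(a)^2+n\big|E_q[(a-f)\psi]-E_q[a\tilde h'](\gamma-\tilde\gamma)\big|^2\Big]+o(1). \tag{7}
$$

For lower bounds, evaluate everything at $\zeta_*$. Fix a function $v:\chi\to\mathbb R^d$ and a number $V$ with $\alpha|v|^2\le V$ everywhere, and put $W=E_q[v_\perp v_\perp']$. Let $(z,s)\in\mathbb R^d\times\mathbb R^r$ be random and $s_0\in\mathbb R^r$ nonrandom, with $|z|+|s|+|s_0|\le C\tau$. Suppose that $z$ has a continuously differentiable density, with score $\varphi$ and $E|\varphi|^2<\infty$. Set

$$
P=P_{\zeta_*}+\frac{\dot H\,(v'z-h's_0)}{\sqrt n},\qquad \gamma=\gamma_*+\frac{s_0+s}{\sqrt n}. \tag{8}
$$

For large $n$, equation (1) and $E_q[f\psi]=0$ then determine $(\theta,\psi)$. The distribution of the data does not depend on $s$. Define

$$
\rho=E_q[ev']z+S^{1/2}s,\qquad \bar\rho=E[\rho\mid z].
$$

**Lemma 2.** *Under (8),*

$$
\begin{aligned}
\sqrt n(\theta-\theta_*)&=E_q[a_0v']z+J\rho+O(\tau^2/\sqrt n),\\
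\sqrt n\|\psi\|&=(z'Wz+|\rho|^2)^{1/2}+O(\tau^2/\sqrt n).
\end{aligned}\tag{9}
$$

*Uniformly over procedures, the average of MSPE over $(z,s)$ is at least*

$$
2E_q[a_0'v]-V-E|\varphi|^2-2E[\varphi'J\bar\rho]+E|J(\rho-\bar\rho)|^2-o(1). \tag{10}
$$

## 4. Minimax sampling

Formula (7) suggests making $a$ orthogonal to $h$ and bounding its distance from $f$. With $\Omega(a)=E_q[(a-f)(a-f)']$, define

$$
\mathcal A(\lambda)=\{a:E_q[af']=I,\ E_q[ah']=0,\ \Omega(a)\preceq\lambda I\},\qquad V(\lambda)=\inf_{a\in\mathcal A(\lambda)}c(a)^2. \tag{11}
$$

We write $V_\zeta$ to show the dependence on $\zeta$.

**Theorem 1.** *Assume the model of Section 2, with (A1), (A2) and (3).*

*(i) The set $\mathcal A(\lambda)$ is nonempty if and only if $\lambda\ge\kappa^2$. The infimum in (11) is then attained and is continuous in $(\zeta,\lambda)$. With $D=(\lambda I-K)^{1/2}$,*

$$
\sqrt{V(\lambda)}=\max_{v:\ \alpha|v|^2\le1}\Big\{E_q[a_0'v]-tr\big(D\,E_q[v_\perp v_\perp']\,D\big)^{1/2}\Big\}. \tag{12}
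$$

*(ii) Let $\lambda(\zeta)\ge\kappa^2(\zeta)$ be Lipschitz on $\mathcal Z$. The procedure of Section 4.2 does not depend on $\tau$. Uniformly over $\zeta\in\mathcal Z$ and $\|\psi\|\le\tau/\sqrt n$, it satisfies*

$$
\text{MSPE}\le V_\zeta(\lambda(\zeta))+\lambda(\zeta)\,n\|\psi\|^2+o(1). \tag{13}
$$

*In (iii) and (iv), $\zeta_*$ is an interior point of $\mathcal Z$, and $\kappa$ and $V$ are evaluated there.*

*(iii) If $\tau\to\infty$, then for every $\lambda\ge0$,*

$$
\inf_{\text{procedures}}\ \sup_{\mathcal N_n}\big\{\text{MSPE}-\lambda n\|\psi\|^2\big\}\longrightarrow
\begin{cases}V(\lambda),&\lambda\ge\kappa^2,\\ \infty,&\lambda<\kappa^2.\end{cases}
$$

*(iv) There is a constant $C$, not depending on $\tau$, such that*

$$
\kappa^2\tau^2+V(\kappa^2)-C\tau^{-2}-o(1)\ \le\ R_n(\tau)\ \le\ \kappa^2\tau^2+V(\kappa^2)+o(1).
$$

*In particular, if $\tau\to\infty$ then*

$$
R_n(\tau)=\kappa^2\tau^2+V(\kappa^2)+o(1), \tag{14}
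$$

*and this is attained by the procedure in (ii) with $\lambda(\zeta)=\kappa^2(\zeta)$.*

**Remarks:**

1. If $r=0$ then $\mathcal A(0)=\{f\}$. The weights (4) are then those in Theorem 1(iii) of LW, and $V(0)$ is their loss $c_*^2=c(f)^2$. Their solution is thus one endpoint of the trade-off in (iii), where it is optimal among all procedures.

2. In Copas's model $\kappa>0$. Indeed (A1) forces $\theta\ne0$, and $h$ has the sign of $f'\theta$, so that $\theta'B=E_q[(f'\theta)h]>0$. By (iii), no procedure can then be insensitive to model error while allowing for an unknown mislabelling rate.

3. Weighted likelihood with weights $w\ge0$ corresponds to $a=M_1^{-1}\alpha w\pi f$, where $M_1=E_q[\alpha w\pi ff']\succ0$. In Copas's model $\theta'M_1E_q[ah]=E_q[\alpha w\pi(f'\theta)h]>0$. No such $a$ belongs to $\mathcal A(\lambda)$.

4. For finite $\chi$, minimizing $c(a)$ in (11) is a semidefinite program. The explicit choice $a=a_0$ always attains the first term of (14), with $c(a_0)^2$ in place of the second. It is optimal if $d=1$, since then $D=0$ at $\lambda=\kappa^2$.

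### 4.1. Small mislabelling rates

Now take Copas's model, with $\mathcal Z=\Theta\times[0,\gamma_1]$, $0<\gamma_1<1/2$, and $\theta_*$ interior to $\Theta$. Following LW, consider the neighbourhood

$$
\|\psi\|\le\tau_1/\sqrt n,\qquad 0\le\gamma\le\tau_2/\sqrt n,\qquad |\theta-\theta_*|\le\delta_n, \tag{15}
$$

where $\tau_1,\tau_2>0$ and $\tau=\max(1,\tau_1,\tau_2)$. Evaluate all quantities at $(\theta_*,0)$. Write $b=B$, $\sigma=\tau_2/2$ and $c_*=c(f)$, so that $\kappa=|b|/\|h_\perp\|$. For an instrument $a$ put $m=E_q[ah]$ and

$$
\mathcal L(a)=c(a)^2+\max\Big\{\big|E_q[(a-f)\psi]-ms\big|^2:\ \|\psi\|\le\tau_1,\ E_q[f\psi]=0,\ |s|\le\sigma\Big\}.
$$

Let $\mathcal L_0(a)$ be the same expression with $m$ replaced by $m-b$. The target used by LW is $\theta_0=E_q[fG^{-1}(P)]$.

**Theorem 2.** *Assume this setting, with (A1) and (A2).*

*(i) Fix $\tau_1,\tau_2$. The joint maximum over the two errors is given by*

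$$
\mathcal L(a)=c(a)^2+\inf_{0<\ell<1}ch_{\max}\left\{\frac{\tau_1^2\,\Omega(a)}{\ell}+\frac{\sigma^2mm'}{1-\ell}\right\}. \tag{16}
$$

*This convex function has a minimizer, and a two-stage procedure has maximum MSPE over (15) at most $\min\mathcal L+o(1)$. Moreover*

$$
\min\mathcal L\le\min\Big\{c_*^2+\tfrac14|b|^2\tau_2^2,\ \ \kappa^2\tau_1^2+V(\kappa^2)\Big\}<c_*^2+|b|^2\tau_2^2. \tag{17}
$$

*The last expression is the limiting maximum MSPE of one-step ROBL.*

*(ii) Fix $\tau_1,\tau_2$, and let the target be $\theta_0$. A two-stage procedure has maximum MSPE at most $\min\mathcal L_0+o(1)$, and $\min\mathcal L_0\le c_*^2$. This inequality is strict if $f\neq0$ almost everywhere and $f/(|f|\sqrt\alpha)$ is not almost everywhere a linear transform of $f$. No procedure has maximum MSPE below $c_*^2-C\tau_1^{-2}-o(1)$, where $C$ does not depend on $\tau_1,\tau_2$.*

*(iii) Let the target be $\theta$, and let $\tau_1,\tau_2\to\infty$ in a fixed ratio, subject to (3). The minimax MSPE over (15), among all procedures, is*

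$$
\begin{cases}
c_*^2+\frac14|b|^2\tau_2^2+o(1),&\text{if }\tau_2\|h_\perp\|<2\tau_1,\\[2pt]
\kappa^2\tau_1^2+V(\kappa^2)+o(1),&\text{if }\tau_2\|h_\perp\|>2\tau_1.
\end{cases}
$$

Part (ii) improves on the loss $c_*^2$ of LW for their own target and neighbourhood. Part (iii) says that, below the threshold, one should keep the ROBL sampling weights and recentre the estimate. Above it, one should use the procedure of Theorem 1.

### 4.2. Sampling and estimation methods

**Initialization** Compute the pilot (5).

**Design** At $\tilde\zeta$, find a minimizer $a$ in (11) with $\lambda=\lambda(\tilde\zeta)$. Replace it by

$$
a^{(n)}=a-a_\perp+\big(a_\perp1\{|a_\perp|\le\log n\}\big)_\perp. \tag{18}
$$

**Sampling and estimation** Sample with the weights (4) and compute (6), using $a^{(n)}$.

For Theorem 2(i), first reset $\tilde\gamma$ to $\sigma/\sqrt n$, and minimize $\mathcal L$, evaluated at $\tilde\zeta$, in the design step. For Theorem 2(ii), do the same with $\mathcal L_0$ and report $\hat\theta-\tilde\gamma\tilde b$.

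## 5. An example

Take $G(t)=1/(1+e^{-t})$, $q$ uniform on $\{\pm1,\pm2\}$, $f=(1,\sqrt{2/5}\,x)'$ and $f'\theta_*=x\log4$. Use Copas's model near $\gamma=0$. At $x=1,2$ we have $h=15/4,\ 255/16$ and $\alpha^{-1/2}=5/2,\ 17/4$. The function $h$ is odd and $\alpha$ is even. Hence

$$
|b|=\sqrt{\tfrac25}\cdot\tfrac{285}{16},\qquad \|h_\perp\|=\sqrt{\tfrac25}\cdot\tfrac{135}{32},\qquad \kappa=\tfrac{38}9 .
$$

Assumptions (A1) and (A2) hold on a small enough $\mathcal Z$.

The second component of $a_0$ equals $\sqrt{2/5}\cdot85/9$ at $x=1$ and $-\sqrt{2/5}\cdot20/9$ at $x=2$. Its sign at the outer points is opposite to that of $x$, as Remark 3 would suggest. The members of $\mathcal A(\kappa^2)$ have this second component, and first component $1+t$ at $\pm1$ and $1-t$ at $\pm2$, with $|t|\le\kappa$. Thus

$$
c(a)=\tfrac54\sqrt{(1+t)^2+\tfrac{2890}{81}}+\tfrac{17}8\sqrt{(1-t)^2+\tfrac{160}{81}},
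$$

which is least at $t\approx0.76$. The limiting maximum losses for $\theta$ over (15) are as follows.

| Procedure | Mass on $\{\pm1\}$ | Loss | At $(\tau_1,\tau_2)=(3,5)$ |
|---|---|---|---|
| One-step ROBL | 0.30 | $24.1+126.9\,\tau_2^2$ | 3197 |
| Recentred ROBL | 0.30 | $24.1+31.7\,\tau_2^2$ | 817 |
| Theorem 1, $\lambda=\kappa^2$ | 0.72 | $116.9+17.8\,\tau_1^2$ | 277 |

The threshold in Theorem 2(iii) is $\tau_2\approx0.75\,\tau_1$.

## 6. Discussion

Unknown mislabelling turns model error into an error in the parameter, magnified by a factor of up to $\kappa$. Once that cost is accepted, two stages of sampling and a linear correction are minimax to within $o(1)$, under the conditions of Theorem 1 and as $\tau\to\infty$. The loss itself diverges in this limit when $\kappa>0$.

Some questions remain. For fixed $\tau$ we bracket the limiting minimax loss within $C\tau^{-2}$, but do not determine it. Theorem 2(iii) does not cover the threshold ratio itself. Unbounded predictors and model errors of fixed size are outside our assumptions, and we have not studied finite-sample performance.

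## Appendix. Derivations

**Proof of Lemma 1.** The second derivatives of $H$ in $(t,\gamma)$ are bounded for all $t$. Hence, uniformly in $x$,

$$
\frac{P-\tilde P}{\tilde{\dot H}}=f'(\theta-\tilde\theta)+\psi-\tilde h'(\gamma-\tilde\gamma)+O(|\zeta-\tilde\zeta|^2+\psi^2). \tag{A.1}
$$

(i) We have $|\xi-\zeta|\le C\|P_\xi-P_\zeta\|$ on $\mathcal Z$. For close pairs this follows from (A.1), with $\psi=0$, and (A1). For the others it follows from (A2) and compactness.

Write (5) as $\|P_\xi-P\|^2-\|P\|^2-2\Gamma(\xi)$, where $\Gamma(\xi)=n_0^{-1}\sum Y_iP_\xi(X_i)-E_q[PP_\xi]$. Let $\zeta^\circ$ be a point of the net nearest to $\zeta$. Let $M$ be the maximum of $|\Gamma(\xi)-\Gamma(\zeta^\circ)|/|\xi-\zeta^\circ|$ over the other points of the net. Each ratio is the absolute value of a mean of $n_0$ independent, centred, uniformly bounded variables. Hoeffding's inequality and a union bound give

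$$EM^4\le C(\log n/n_0)^2\le C(\log n)^4/n^2 .$$

Since $G$ is Lipschitz, $\|P_{\zeta^\circ}-P\|\le C\tau/\sqrt n$. Comparing (5) at $\tilde\zeta$ and $\zeta^\circ$ yields

$$
|\tilde\zeta-\zeta^\circ|^2\le C\|\tilde P-P_{\zeta^\circ}\|^2\le C\tau^2/n+CM|\tilde\zeta-\zeta^\circ|.
$$

Thus $|\tilde\zeta-\zeta|\le C(\tau/\sqrt n+M)$, which proves (i).

(ii) Condition on the first stage. A summand in (6) has mean $E_q[a(P-\tilde P)/\tilde{\dot H}]$. By (A.1), $E_q[af']=I$ and $E_q[f\psi]=0$, the conditional bias of $\hat\theta$ is

$$
E_q[(a-f)\psi]-E_q[a\tilde h'](\gamma-\tilde\gamma)+O\big\{\log n\,(|\zeta-\tilde\zeta|^2+\|\psi\|^2)\big\}.
$$

The leading terms are $O(\tau/\sqrt n)$, and the remainder has root mean square $O(\tau^2\log^3n/n)$. The remainder therefore contributes $O(\tau^3\log^3n/\sqrt n)=o(1)$ to MSPE.

By (4), the squared norm of a summand is $\tilde c(a)^2(Y-\tilde P)^2/\{\tilde P(1-\tilde P)\}$. Also

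$$E[(Y-\tilde P)^2\mid x]=\tilde P(1-\tilde P)+(P-\tilde P)(1-2\tilde P).$$

By Cauchy–Schwarz and $\|a\|\le C$, the summand has second moment $\tilde c(a)^2+O(\|P-\tilde P\|)$ and mean $O(\|P-\tilde P\|)$. Since $E\|P-\tilde P\|\to0$ and $n_0/n\to0$, (7) follows. □

**Proof of Lemma 2.** Invert (1) and expand about $\zeta_*$. Uniformly in $x$,

$$
\sqrt n\{f'(\theta-\theta_*)+\psi\}=v'z+h's+O(\tau^2/\sqrt n).
$$

With $T=E_q[a_0v']$, the leading term equals $f'(Tz+J\rho)+e'\rho+v_\perp'z$. These three parts are orthogonal, which gives (9).

Put $\Delta=\sqrt n(\hat\theta-\theta_*)$. We may assume $E|\Delta|^2<\infty$. Given the auxiliary randomization, the likelihood of $(Y_1,\dots,Y_n)$ is a polynomial in $z$, with score

$$
\Lambda=\frac1{\sqrt n}\sum_{i=1}^n\frac{v(X_i)\dot H(X_i)\{Y_i-P(X_i)\}}{P(X_i)\{1-P(X_i)\}}.
$$

Given $z$, the summands are martingale differences. Hence $E[\Lambda\mid z]=0$ and, whatever the sampling rule,

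$$
E[|\Lambda|^2\mid z]\le\sup_x\frac{|v|^2\dot H^2}{P(1-P)}\le V+O(\tau/\sqrt n).
$$

Integration by parts in $z$ gives $E[(\Delta-Tz)'(\Lambda+\varphi)]=tr\,T=E_q[a_0'v]$. Given $z$, $\rho$ is independent of the data. Therefore

$$
\begin{aligned}
E|\Delta-Tz-J\rho|^2&=E|\Delta-Tz-J\bar\rho|^2+E|J(\rho-\bar\rho)|^2\\
&\ge2E[(\Delta-Tz-J\bar\rho)'(\Lambda+\varphi)]-E|\Lambda+\varphi|^2+E|J(\rho-\bar\rho)|^2,
\end{aligned}
$$

and the right side is at least (10).

Expression (10) is at most $C\tau^2$, because $-|\varphi|^2-2\varphi'J\bar\rho\le|J\bar\rho|^2$. By (9), replacing $Tz+J\rho$ by $\sqrt n(\theta-\theta_*)$ changes the root mean squared error by $O(\tau^2/\sqrt n)$. The lower bound therefore changes by $O(\tau^3/\sqrt n)=o(1)$. □

The next lemma constructs the prior.

**Lemma 3.** *Let $\lambda\ge\kappa^2$, $\lambda>0$, $D=(\lambda I-K)^{1/2}$ and $W\succeq0$. For each $L>0$ there are a prior for $z$, with continuously differentiable density and score $\varphi$, and a continuous function $\bar\rho(z)$, such that $|z|+|\bar\rho|\le CL$ on the support and*

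$$
E|\varphi|^2+2E[\varphi'J\bar\rho]+\lambda E\big[|\bar\rho|^2+z'Wz\big]\le2\,tr(DWD)^{1/2}+CL^{-2}. \tag{A.2}
$$

*Here $C$ does not depend on $L$.*

**Proof.** Choose an orthonormal basis $o_1,\dots,o_d$ whose first $k$ members span the range of $D$ and are eigenvectors of $DWD$, with eigenvalues $\omega_j^2$, $\omega_j\ge0$. Define an invertible matrix $Q$ by

$$
z=Qt=\sum_{j\le k}t_jDo_j+\sum_{j>k}t_jo_j .
$$

Let the $t_j$ be independent, with densities on $[-L,L]$ proportional to

$$
(1-t^2/L^2)^2e^{-U_j(t)},\qquad U_j(t)=\begin{cases}\lambda\omega_jt^2/2,&j\le k,\\ 2\log\cosh(Lt),&j>k.\end{cases} \tag{A.3}
$$

Let $\varphi_j$ be the score of $t_j$, and put $\varphi_j^\circ=-\dot U_j(t_j)$. Then $|\varphi_j^\circ|\le CL$. Since $e^{-U_j}$ is nonincreasing in $|t|$, at least half its integral over $[-L,L]$ comes from $|t|\le L/2$. Consequently

$$
E(\varphi_j-\varphi_j^\circ)^2=\frac{16}{L^2}\,\frac{\int_{-L}^L(t/L)^2e^{-U_j}}{\int_{-L}^L(1-t^2/L^2)^2e^{-U_j}}\le CL^{-2}. \tag{A.4}
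$$

For $j\le k$, integration by parts gives $E[\varphi_j\varphi_j^\circ]=\lambda\omega_j$. Expanding the square in (A.4), we obtain

$$
\lambda^{-1}E\varphi_j^2+\lambda\omega_j^2Et_j^2\le2\omega_j+CL^{-2}. \tag{A.5}
$$

For $j>k$, the density (A.3) is $\operatorname{sech}^2(Lt)$ times a nonincreasing function of $|t|$. Such a factor cannot increase the second moment, so $Et_j^2\le CL^{-2}$.

The score of $z$ is $\varphi=(Q')^{-1}(\varphi_j)_j$, and $D\varphi=\sum_{j\le k}\varphi_jo_j$. Put $\varphi^\circ=(Q')^{-1}(\varphi_j^\circ)_j$ and $\bar\rho=-J'\varphi^\circ/\lambda$. Then

$$
|\varphi|^2+2\varphi'J\bar\rho+\lambda|\bar\rho|^2=\lambda^{-1}|D\varphi|^2+\lambda^{-1}(\varphi-\varphi^\circ)'K(\varphi-\varphi^\circ).
$$

The $t_j$ are independent and centred, so $E[z'Wz]\le\sum_{j\le k}\omega_j^2Et_j^2+CL^{-2}$. Now (A.4) and (A.5) give (A.2). □

We also need a simpler prior. Let the coordinates of $z$ be independent with density (A.3) for $U_j=0$, so that $E|\varphi|^2\le CL^{-2}$. Let $s$ be centred and independent of $z$. Take $v=c(f)f/(|f|\sqrt\alpha)$, with $v=0$ where $f=0$, and $V=c(f)^2$. Then $\bar\rho=E_q[ev']z$, $E[\varphi z']=-I$ and $J(\rho-\bar\rho)=Bs$. Since $a_0+Je=f$ and $E_q[f'v]=c(f)^2$, (10) gives

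$$
\text{average MSPE}\ge c(f)^2+E|Bs|^2-CL^{-2}-o(1). \tag{A.6}
$$

**Proof of Theorem 1.** (i) The two equality constraints in (11) hold exactly when $a=a_0+a_\perp$, and then $\Omega(a)=K+E_q[a_\perp a_\perp']$. Thus $\mathcal A(\lambda)$ is nonempty exactly when $\lambda\ge\kappa^2$. In that case

$$
\mathcal A(\lambda)=\{a_0+D\eta:\ \eta=\eta_\perp,\ E_q[\eta\eta']\preceq I\};
$$

given $a$, one may take $\eta=D^+a_\perp$, with $D^+$ the Moore–Penrose inverse.

We have $c(a)=\max E_q[a'v]$ over $\alpha|v|^2\le1$. The sets of $a$ and of $v$ are convex and weakly compact in $L_2(q)$, and $E_q[a'v]$ is linear and weakly continuous in each argument. By the minimax theorem (Sion, 1958), the minimum and maximum are attained and may be interchanged.

Let $o_j,\omega_j^2$ be the eigenvectors and eigenvalues of $DE_q[v_\perp v_\perp']D$. Since $\|o_j'\eta\|\le1$,

$$
E_q[\eta'Dv]=\sum_jE_q[(o_j'\eta)(o_j'Dv_\perp)]\ge-\sum_j\omega_j .
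$$

Equality holds for the admissible choice $\eta=-\sum_{\omega_j>0}o_jo_j'Dv_\perp/\omega_j$. This proves (12). After the substitution $v=v^\circ/\sqrt\alpha$, the objective in (12) is continuous in $(\zeta,\lambda)$, uniformly over $|v^\circ|\le1$. Hence $V$ is continuous.

(ii) Consider (18) for any instrument with $\|a\|\le C$. Truncation and orthogonal projection cannot increase the matrix $E_q[a_\perp a_\perp']$. The discarded part $a_\perp1\{|a_\perp|>\log n\}$ has $L_1$ norm at most $C/\log n$. So does its projection on the bounded functions $(f,e)$. Thus $a^{(n)}$ has the same $E_q[af']$ and $E_q[ah']$ as $a$, and

$$
\Omega(a^{(n)})\preceq\Omega(a),\qquad \sup|a^{(n)}|\le C\log n,\qquad |c(a^{(n)})-c(a)|\le C/\log n. \tag{A.7}
$$

Members of $\mathcal A(\lambda)$ satisfy $\|a-f\|^2\le d\lambda$ and $|E_q[(a-f)\psi]|^2\le\lambda\|\psi\|^2$. Lemma 1 therefore gives

$$
\text{MSPE}\le E\big[V_{\tilde\zeta}(\lambda(\tilde\zeta))+\lambda(\tilde\zeta)n\|\psi\|^2\big]+o(1).
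$$

The first term is uniformly continuous in $\tilde\zeta$. Also $\tau^2E|\lambda(\tilde\zeta)-\lambda(\zeta)|\le C\tau^2\delta_n\to0$. This proves (13).

The upper bound in (iv) follows on taking $\lambda(\zeta)=\kappa^2(\zeta)$. That in (iii), for $\lambda\ge\kappa^2$, follows on taking $\lambda(\zeta)=\max\{\lambda,\kappa^2(\zeta)\}$. In each case $\lambda(\zeta)$ varies by $O(\delta_n)$ over $\mathcal N_n$, and $\tau^2\delta_n\to0$.

For the lower bounds, let $\lambda\ge\kappa^2$ and $\lambda>0$. Take a maximizer in (12), modified on a null set so that its constraint holds everywhere. Let $v$ be $\sqrt{V(\lambda)}$ times this maximizer. Then

$$\alpha|v|^2\le V(\lambda),\qquad E_q[a_0'v]-tr(DWD)^{1/2}=V(\lambda).$$

Use the prior of Lemma 3. Choose any $\rho=O(\tau)$ with $E[\rho\mid z]=\bar\rho(z)$, and set $s_0=0$ and $s=S^{-1/2}(\rho-E_q[ev']z)$. For $L=O(\tau)$, (10) and (A.2) give

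$$
\text{average MSPE}\ge V(\lambda)+\lambda E\big[z'Wz+|\bar\rho|^2\big]+E|J(\rho-\bar\rho)|^2-CL^{-2}-o(1). \tag{A.8}
$$

By (8) and (9), $|\zeta-\zeta_*|=O(\tau/\sqrt n)$. For large $n$, therefore, $\zeta\in\mathcal Z$ and $|\zeta-\zeta_*|\le\delta_n$. Only the bound on $\psi$ remains to be checked.

(iv) Suppose that $\kappa>0$, and take $\lambda=\kappa^2$. Let $L=c_0\tau$, with $c_0$ so small that $z'Wz+|\bar\rho|^2\le\tau^2/4$ on the support. Let $\bar\tau=\tau-C\tau^2/\sqrt n$, with $C$ large enough to absorb the remainder in (9). Let $y$ be a unit vector with $|Jy|=\kappa$. For large $n$, the equation

$$
z'Wz+|\bar\rho+\nu y|^2=\bar\tau^2
$$

has one positive and one negative root $\nu$. Given $z$, choose between them with probabilities that make $E[\nu\mid z]=0$, and put $\rho=\bar\rho+\nu y$. By (9), $\|\psi\|\le\tau/\sqrt n$. Moreover

$$
E\big[|J(\rho-\bar\rho)|^2\mid z\big]=\kappa^2E[\nu^2\mid z]=\kappa^2\big(\bar\tau^2-z'Wz-|\bar\rho|^2\big).
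$$

The right side of (A.8) becomes $V(\kappa^2)+\kappa^2\bar\tau^2-C\tau^{-2}-o(1)$. Since $\bar\tau^2=\tau^2-o(1)$, this is the required bound.

If $\kappa=0$, then $V(0)=c(f)^2$. Use (A.6) with $s_0=s=0$ and $L=c_0\tau$, where $c_0$ is small enough that (9) gives $\|\psi\|\le\tau/\sqrt n$.

(iii) For $\lambda\ge\kappa^2$ with $\lambda>0$, take $\rho=\bar\rho$ and $L$ fixed. By (9), $n\|\psi\|^2=z'Wz+|\bar\rho|^2+o(1)$, which is eventually below $\tau^2$. By (A.8), the lower limit of the criterion is at least $V(\lambda)-CL^{-2}$. Let $L\to\infty$.

The case $\lambda=\kappa=0$ follows because the criterion is nonincreasing in $\lambda$ and $V$ is continuous. For $\lambda<\kappa^2$, the criterion is at least $R_n(\tau)-\lambda\tau^2$, which diverges by (iv). □

**Proof of Theorem 2.** (i) Put $A_1=\tau_1^2\Omega(a)$ and $A_2=\sigma^2mm'$. Since $a-f$ is orthogonal to $f$, the maximum in $\mathcal L$ equals

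$$
\max_{|y|=1}\big\{(y'A_1y)^{1/2}+(y'A_2y)^{1/2}\big\}^2 .
$$

By Cauchy–Schwarz this is at most $ch_{\max}\{A_1/\ell+A_2/(1-\ell)\}$ for every $\ell$. If either matrix vanishes, equality is approached as $\ell$ tends to an endpoint.

Otherwise this eigenvalue has an interior minimizer $\ell$. Its left and right derivatives there are the minimum and maximum of

$$y'\{-A_1/\ell^2+A_2/(1-\ell)^2\}y$$

over unit vectors $y$ in the top eigenspace. The first is nonpositive and the second nonnegative, so the form vanishes at some such $y$. For that $y$, Cauchy–Schwarz is an equality. This proves (16).

The function $\mathcal L$ is continuous and convex, being a sum of squared nonnegative convex functions. It is at least $\tau_1^2\|a-f\|^2/d$. It therefore has a minimizer, whose norm is bounded uniformly in $\zeta$. On bounded sets of instruments $\mathcal L$ is equicontinuous in $\zeta$, so $\min\mathcal L$ is continuous in $\zeta$.

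Resetting $\tilde\gamma$ to $\sigma/\sqrt n$ preserves the bound in Lemma 1(i), and ensures $\sqrt n|\gamma-\tilde\gamma|\le\sigma$. Now (7), (A.7) and (16) bound the maximum MSPE by $\min\mathcal L+o(1)$.

The first inequality in (17) follows on taking $a=f$, and then a minimizer in (11) with $\lambda=\kappa^2$. The second holds because $b\ne0$, by Remark 2. With $a=f$ and $\tilde\gamma=0$, (7) gives MSPE $=c_*^2+n\gamma^2|b|^2+o(1)$, which proves the claim about one-step ROBL.

(ii) Evaluate $h$ and $B$ at $(\theta,0)$. Where $|\psi|\le1$,

$$G^{-1}(P)=f'\theta+\psi-\gamma h+O(\gamma^2+\psi^2).$$

Where $|\psi|>1$ the same holds, because $G^{-1}(P)$ lies between $0$ and $f'\theta+\psi$. Hence $\theta_0=\theta-\gamma B+O(n^{-1})$, and

$$
\hat\theta-\tilde\gamma\tilde b-\theta_0=(\hat\theta-\theta)+(\gamma-\tilde\gamma)\tilde b+\gamma(B-\tilde b)+O(n^{-1}).
$$

The third term has root mean square $o(n^{-1/2})$. The second replaces $m$ by $m-b$ in the conditional bias found in the proof of Lemma 1. The argument of (i) now applies to $\mathcal L_0$, and $\mathcal L_0(f)=c_*^2$.

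For strictness, put $v_0=f/(|f|\sqrt\alpha)$ and $\eta=v_0-E_q[v_0f']f$, which is nonzero by hypothesis. Then $f-t\eta$ is an instrument. By dominated convergence, $c(f-t\eta)=c_*-t\|\eta\|^2+o(t)$, while the bias term is $O(t^2)$. Thus $\mathcal L_0(f-t\eta)<c_*^2$ for small $t>0$.

For the lower bound, take $\gamma=0$, so that $\theta_0=\theta$. Apply (A.6) with $s_0=s=0$ and $L=c_0\tau_1$, for a small constant $c_0$.

(iii) Suppose that $\sigma\|h_\perp\|<\tau_1$. With $a=f$ and $\tilde\gamma=\sigma/\sqrt n$, (7) gives the upper bound $c_*^2+|b|^2\sigma^2+O(\tau^2\delta_n)+o(1)$. For the lower bound use (A.6), with $s_0=\sigma$, with $s=\pm\sigma$ equally likely, and with $L=c_0\tau_1$. Then $\sqrt n\gamma\in\{0,\tau_2\}$. By (9),

$$
\sqrt n\|\psi\|\le\sigma\|h_\perp\|+CL+o(1)\le\tau_1
$$

for small $c_0$ and large $n$. The prior thus lies in (15), and (A.6) matches the upper bound.

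Suppose that $\sigma\|h_\perp\|>\tau_1$. The upper bound follows from (13), which holds on all of $\mathcal Z$. For the lower bound use the prior in the proof of Theorem 1(iv), with radius $\tau_1$ and now with $s_0=\sigma$. Neither (9) nor (10) involves $s_0$. For small $c_0$,

$$
|s|\le\frac{\tau_1+CL}{\|h_\perp\|}\le\sigma ,
$$

so that $0\le\gamma\le\tau_2/\sqrt n$. The prior lies in (15), and gives the lower bound $\kappa^2\tau_1^2+V(\kappa^2)-o(1)$. □
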